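\documentclass[10pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[top=1.5in, bottom=1.5in, left=1.25in, right=1.25in]{geometry}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pol}{\mathcal P}
\newcommand{\Cone}{\mathcal C}
\newcommand{\xx}{\mathbf x}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\capa}{cap}

\title{Non-Gaussian limits of random moments in several variables:\\ beta laws and the worst-case order of fluctuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper is about a uniformly distributed point in the space of moments of degree at most $n$ of the probability measures on a compact set $K\subset\R^d$. On an interval, its canonical moments are independent beta variables and its first moments obey a central limit theorem. For every $K$ not contained in an algebraic hypersurface, we prove that each fixed moment is within $O(1/n)$, in Wasserstein distance, of a Gaussian variable of variance $O(n^{-d})$. We then show that this error is attained in every dimension $d\geq2$. We construct non-pluripolar sets for which, along a subsequence, $n$ times a centered first moment converges to a centered beta distribution with prescribed integer parameters if $d\geq3$, and to its convolution with a Gaussian if $d=2$. Hence the central limit theorem holds for all non-pluripolar compact subsets of $\R^d$ if and only if $d=1$. The same estimates control the Fisher-Rao metric of the exponential family generated by the uniform distribution.
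\end{abstract}

\section{Introduction}

The first $n$ moments of the probability measures on $[0,1]$ fill a convex body, whose geometry was worked out by Karlin and Shapley \cite{karlin1953}. Its uniform distribution is the simplest model for a typical moment sequence. Under this distribution the canonical moments \cite{dette1997} are independent, and the $j$-th one has the beta distribution $B(n-j+1,n-j+1)$. Chang, Kemperman and Studden \cite{chang1993} deduced that the moments of fixed order are asymptotically Gaussian at rate $\sqrt n$, with the covariance of the arcsine law. Large and moderate deviations \cite{gamboa2004}, unbounded intervals \cite{dette2012} and non-uniform distributions \cite{dette2018} were later treated with coordinates of the same kind. Le Brigant and Puechmorel \cite{lebrigant2019}, whose paper is our starting point, used this product structure to carry the Fisher-Rao geometry of beta distributions over to moment sequences, and they exhibited the trace left in that geometry by the central limit theorem.

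In this work, we ask whether the Gaussian behavior is a property of moment spaces in general. For a compact set $K\subset\R^d$, no independent coordinates like the canonical moments are available. The space of moments of degree at most $n$ has dimension $N-1$, where $N=\binom{n+d}{d}$, and one expects Gaussian fluctuations of size $N^{-1/2}\asymp n^{-d/2}$. We show that there is a second source of fluctuations and we find its exact worst-case order.

If $K$ lies in no algebraic hypersurface, the law of each fixed moment is Gaussian up to an error $O(1/n)$, with a constant that depends on $K$ only through a bound on the corresponding monomial (Theorem \ref{thm:gauss}). This error is smaller than $N^{-1/2}$ only for $d=1$, and it cannot be improved when $d\geq2$. Indeed, for every $d\geq 2$ there are non-pluripolar compact sets on which, along a subsequence of degrees, the error has order $1/n$ and is beta distributed (Theorem \ref{thm:beta}). On these sets no normalization gives a Gaussian limit. They are specially built, as the union of a product of Cantor-type sets and a countable set. For the Euclidean ball, the moments of degree one do satisfy the central limit theorem in every dimension. We do not decide whether all moments do so on classical domains such as balls and cubes.

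The closest earlier work in several variables that we know of is that of Lozada-Chang \cite{lozada2005}, which states large and moderate deviation principles on the standard simplex. The reference measure there is the uniform one, whereas the equilibrium measure appears for the moment spaces defined below, and we do not use these results. Our tools come from convex geometry and polynomial interpolation.

Section \ref{sec:uniform} writes the uniform distribution as a mixture of Dirichlet distributions carried by random nodes. Section \ref{sec:gauss} shows that these nodes are rigid, and deduces the Gaussian approximation and estimates on the Fisher-Rao metric. Section \ref{sec:beta} constructs the sets with beta limit laws.

\section{The uniform distribution on a moment space}\label{sec:uniform}

\subsection{The moment space}

Let $\Pol_n$ be the space of real polynomials of degree at most $n$ in $d$ variables, and $N=N_n$ its dimension. We write $\|q\|_A=\sup_A|q|$. Throughout, $K\subset\R^d$ is compact and no nonzero polynomial vanishes on it. We view a vector of moments as a linear form on $\Pol_n$, and denote by $\delta_x$ the evaluation at $x$. The moment space
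\begin{equation*}
M_n(K)=\operatorname{conv}\{\delta_x,\ x\in K\}\subset\Pol_n^*
\end{equation*}
is a convex body in the hyperplane $\{c(1)=1\}$. We use the same notation for finite sets on which no nonzero element of $\Pol_n$ vanishes. Unless otherwise stated, $c$ is a uniformly distributed point of $M_n(K)$. The random moments are the variables $c(f)$, for $f$ a fixed polynomial and $n\to\infty$.

Let $\Cone_n=\R_+M_n(K)$ be the moment cone. Its Lebesgue measure generates the exponential family
\begin{equation}\label{eq:family}
P_{n,p}(d\lambda)=\frac{e^{-\lambda(p)}}{\varphi_n(p)}\,\mathbf 1_{\Cone_n}(\lambda)\,d\lambda,\qquad \varphi_n(p)=\int_{\Cone_n}e^{-\lambda(p)}d\lambda,
\end{equation}
parameterized by the $p\in\Pol_n$ that are positive on $K$. Here $\varphi_n$ is the characteristic function of the cone of positive polynomials \cite{vinberg1963}. The measure $P_{n,1}$ is the law of $\Gamma c$, where $\Gamma$ is a gamma variable of shape $N$ independent of $c$.

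\subsection{A mixture of Dirichlet distributions}

The following representation replaces the canonical moments. On an interval, the decomposition of the moment space by atomic representing measures goes back to \cite{karlin1953}.

\begin{proposition}\label{prop:nodes}
There is a random vector $X=(X_1,\dots,X_N)\in K^N$ with the following property. If $e_1,\dots,e_N$ are independent standard exponential variables, independent of $X$, then $\sum_ie_i\delta_{X_i}$ has law $P_{n,1}$. Equivalently, $\sum_iw_i\delta_{X_i}$ is uniform on $M_n(K)$, where $w_i=e_i/\Gamma$ and $\Gamma=\sum_ie_i$.
\end{proposition}
\begin{proof}
For a finite set $A$, triangulate the polytope $M_n(A)$ without new vertices, pick a simplex with probability proportional to its volume, and let $X$ list its vertices. Since $w$ is uniform on the standard simplex, $\sum w_i\delta_{X_i}$ is uniform on $M_n(A)$. Now let $A$ increase to a dense subset of $K$. The uniform distribution on $M_n(A)$ converges to that on $M_n(K)$, and the laws of $X$ have a limit point on the compact set $K^N$. This limit point has the required property by continuity.
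\end{proof}

For each $n$ we fix such a vector of \emph{nodes}. For continuous functions $g$ and $q>0$ on $K$, set
\begin{gather*}
S(g)=\sum_{i=1}^Ng(X_i),\qquad \bar S(g)=S(g)-\E S(g),\qquad L_n(q)=\ln\E e^{-S(\ln q)},\\
D_q=e^{-S(\ln q)-L_n(q)},\qquad \lambda_q=\sum_{i=1}^N\frac{e_i}{q(X_i)}\,\delta_{X_i}.
\end{gather*}
Let $\nu_n$ be the probability measure on $K$ defined by $\int g\,d\nu_n=\E S(g)/N$. Then $\int f\,d\nu_n=\E c(f)$ for $f\in\Pol_n$. Note also that
\begin{equation}\label{eq:lip}
|L_n(q)-L_n(q')|\leq N\|\ln(q/q')\|_K.
\end{equation}
If $q\in\Pol_n$ is positive on $K$, the density of $P_{n,q}$ with respect to $P_{n,1}$ is proportional to $e^{-\lambda(q-1)}$. Rescaling each $e_i$ by $q(X_i)$ gives, for measurable $h\geq0$,
\begin{equation}\label{eq:tilt}
L_n(q)=\ln\frac{\varphi_n(q)}{\varphi_n(1)},\qquad \int h\,dP_{n,q}=\E\big[D_q\,h(\lambda_q)\big].
\end{equation}

\subsection{Some properties of the uniform distribution}

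We need two auxiliary facts. For a convex body $M$ of the hyperplane $\{c(1)=1\}$, write $\|q\|_M=\max_{c\in M}|c(q)|$, so that $\|q\|_{M_n(K)}=\|q\|_K$.

\begin{proposition}\label{prop:tv}
Let $M,M'$ be two such bodies, depending on $n$, with
$(1+\varepsilon)^{-1}\|q\|_M\leq\|q\|_{M'}\leq(1+\varepsilon)\|q\|_M$ for all $q\in\Pol_n$. If $N^2\varepsilon\to0$, the total variation distance between their uniform distributions tends to zero.
\end{proposition}
\begin{proof}
Let $z$ be the centroid of $M$. Take $q$ with $z(q)=0$, and let $[-b,a]$ be the range of $c(q)$ on $M$. Minkowski's inequality for the centroid \cite{schneider2014} gives $b\leq(N-1)a$. Applying the hypothesis to $q-(a-b)/2$, we get
\begin{equation*}
\max_{c\in M'}c(q)\leq a+\varepsilon(a+b)/2\leq(1+N\varepsilon)a.
\end{equation*}
Hence $M\cup M'\subset z+(1+N\varepsilon)(M-z)$, and the volume of $M\cup M'$ is at most $e^{N^2\varepsilon}$ times that of $M$. The same holds with $M$ and $M'$ exchanged.
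\end{proof}

The second fact only serves to identify limiting variances. Assume that $K$ is non-pluripolar in $\mathbb C^d$, which for $d=1$ means that it has positive logarithmic capacity. It then has an equilibrium measure $\mu_K$, a probability measure that gives no mass to algebraic hypersurfaces. Let $V(X)$ be the absolute value of the Vandermonde determinant of degree $n$ of $X\in K^N$, and $V_n$ its maximum. Berman, Boucksom and Witt Nystr\"om \cite{berman2011} proved that if $\ln V(X)\geq\ln V_n-o(nN)$, the empirical measure of $X$ converges weakly to $\mu_K$; see also \cite[Theorem 7]{bloom2012}.

\begin{proposition}\label{prop:centroid}
If $K$ is non-pluripolar, then $\E c(f)\to\int f\,d\mu_K$ for every polynomial $f$.
\end{proposition}
\begin{proof}
We discretize $K$ as in \cite{bloom2012}. Let $A\subset K$ maximize the Vandermonde determinant of degree $nN^3$, so that $|A|\leq N^{3d+1}$. Its Lagrange polynomials are bounded by $1$ on $K$. Interpolating $q^{N^3}$ gives $\|q\|_K\leq|A|^{1/N^3}\|q\|_A$ for $q\in\Pol_n$. By Proposition \ref{prop:tv}, we may replace $M_n(K)$ by $M_n(A)$, whose volume is eventually at least half that of $M_n(K)$. Draw $X$ from a triangulation of $M_n(A)$. The volume of a simplex is proportional to $V(X)$, so
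\begin{equation*}
\mathbb P\big(V(X)\leq e^{-N\sqrt n}V_n\big)\leq2|A|^Ne^{-N\sqrt n}\to0.
\end{equation*}
Thus $S(f)/N\to\int f\,d\mu_K$ in probability, and we conclude by taking expectations.
\end{proof}

\section{Gaussian approximation}\label{sec:gauss}

\subsection{Rigidity of the nodes}

A random moment fluctuates because of the weights $w_i$ and because of the nodes $X_i$. To control the nodes, we compare the cones of degrees $n+k$ and $n$ through multiplication by a positive polynomial.

\begin{proposition}\label{prop:compare}
Let $k\geq1$, let $a\in\Pol_k$ and $q,q'\in\Pol_n$ be positive on $K$, and set $s=N_{n+k}-N_n$. Then
\begin{multline}\label{eq:compare}
L_{n+k}(aq')-L_{n+k}(aq)-L_n(q')+L_n(q)\\
\leq s\big(\|\ln(q'/q)\|_K+\ln4\big)+\tfrac14\big(L_n(q'^2/q)-2L_n(q')+L_n(q)\big).
\end{multline}
\end{proposition}
\begin{proof}
The linear map $\lambda\mapsto\lambda(a\,\cdot)$ from $\Pol_{n+k}^*$ onto $\Pol_n^*$ sends $\delta_x$ to $a(x)\delta_x$. It therefore maps $\Cone_{n+k}$ onto $\Cone_n$, with compact convex fibers lying in affine spaces of dimension $s$. By the Brunn-Minkowski inequality, the image of the Lebesgue measure of $\Cone_{n+k}$ has density $\psi^s$, where $\psi\geq0$ is concave and homogeneous of degree one on $\Cone_n$. In particular $\psi(\lambda+\lambda')\geq\psi(\lambda)$ for $\lambda,\lambda'\in\Cone_n$. By \eqref{eq:tilt},
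\begin{equation*}
I(q):=\frac{\varphi_{n+k}(aq)}{\varphi_n(q)}=\int\psi^s\,dP_{n,q}=\E\big[D_q\psi(\lambda_q)^s\big],
\end{equation*}
and the left-hand side of \eqref{eq:compare} is $\ln I(q')-\ln I(q)$.

As $P_{n,q}$ is log-concave and $\psi$ is concave, the function $t\mapsto P_{n,q}(\psi>t)$ is log-concave. For a positive variable $Y$ with log-concave tail, $(\E Y^j/j!)^{1/j}$ is non-increasing in $j$ \cite{barlow1963}. Since $(4s)!\leq4^{4s}(s!)^4$, we obtain
\begin{equation}\label{eq:reverse}
\E\big[D_q\psi(\lambda_q)^{4s}\big]^{1/4}\leq4^sI(q).
\end{equation}
Let $b=\|\ln(q'/q)\|_K$. Then $e^b\lambda_q-\lambda_{q'}\in\Cone_n$, so $\psi(\lambda_{q'})\leq e^b\psi(\lambda_q)$. H\"older's inequality, followed by \eqref{eq:reverse} and Jensen's inequality, gives
\begin{align*}
I(q')&\leq e^{sb}\,\E\big[D_q\psi(\lambda_q)^{4s}\big]^{1/4}\,\E\big[D_{q'}(D_{q'}/D_q)^{1/3}\big]^{3/4}\\
&\leq(4e^b)^s\,I(q)\,\E\big[D_{q'}^2/D_q\big]^{1/4}.
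\end{align*}
Finally, $\ln\E[D_{q'}^2/D_q]=L_n(q'^2/q)-2L_n(q')+L_n(q)$.
\end{proof}

The factor $1/4$ turns this inequality into a contraction from one degree to the next.

\begin{proposition}\label{prop:rigid}
Let $p\in\Pol_k$ be positive on $K$, with $\|\ln p\|_K\leq B$. There is $C=C(d,k,B)$ such that for all $n\geq1$,
\begin{equation*}
\E\,e^{\pm\bar S(\ln p)}\leq\exp(Cn^{d-1}).
\end{equation*}
\end{proposition}
\begin{proof}
For $j\in\mathbb Z$, set $\Delta_n(j)=L_n(p^{j+1})-2L_n(p^j)+L_n(p^{j-1})$. By \eqref{eq:lip}, $\Delta_n(j)\leq2NB$. We have
\begin{equation*}
\Delta_n(0)=\ln\E e^{\bar S(\ln p)}+\ln\E e^{-\bar S(\ln p)},
\end{equation*}
and both terms are nonnegative by Jensen's inequality. It is thus enough to prove $\Delta_n(0)\leq Cn^{d-1}$ for $n$ larger than a constant depending on $d,k,B$.

Let $h=\lceil\log_2n\rceil$. Truncating the series $1/p=e^{-B}\sum_l(1-e^{-B}p)^l$ gives a polynomial $\tilde p$ of degree at most $C\ln n$ with $\|\ln(p\tilde p)\|_K\leq1/(hN)$. For large $n$ and $0\leq i\leq h$, the polynomial $\tilde p^{\,i}$ belongs to $\Pol_{n-hk}$ and satisfies $\|\ln(p^i\tilde p^{\,i})\|_K\leq1/N$. By \eqref{eq:lip}, inequality \eqref{eq:compare} therefore holds between the degrees $n'+k$ and $n'$, where $n-hk\leq n'\leq n-k$, for $q,q'\in\{1,p^{-1},\dots,p^{-h}\}$, up to an absolute additive constant.

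For $-h<j\leq0$, apply it with $(a,q,q')=(p,p^{j-1},p^j)$ and with $(a,q,q')=(1,p^j,p^{j-1})$. When the two inequalities are added, the terms $L_{n'}$ on the left cancel. As $N_{n'+k}-N_{n'}\leq Cn^{d-1}$, we find
\begin{equation*}
\Delta_{n'+k}(j)\leq Cn^{d-1}+\tfrac14\big(\Delta_{n'}(j)+\Delta_{n'}(j-1)\big).
\end{equation*}
The numbers $A_i=\max_{-i\leq j\leq0}\Delta_{n-ik}(j)$ thus satisfy $A_i\leq Cn^{d-1}+A_{i+1}/2$ for $0\leq i<h$. Hence $\Delta_n(0)=A_0\leq2Cn^{d-1}+2NB/n$, which is of order $n^{d-1}$.
\end{proof}

\begin{corollary}\label{cor:rigid}
Let $p,f\in\Pol_k$ with $1/2\leq p\leq2$ and $|f|\leq1$ on $K$, and let $g$ be $f/p$ or $(f/p)^2$. Then, with $C=C(d,k)$,
\begin{equation*}
\mathbb P(|\bar S(g)|>t)\leq\exp(Cn^{d-1}-t/32),\qquad\E\bar S(g)^2\leq Cn^{2d-2}.
\end{equation*}
\end{corollary}
\begin{proof}
The real polynomials $p_\theta=|p+e^{i\theta}f/4|^2\in\Pol_{2k}$ lie between $1/16$ and $16$ on $K$. Expanding the logarithm gives
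\begin{equation*}
\frac fp=4\int_0^{2\pi}\ln p_\theta\,\cos\theta\,\frac{d\theta}{2\pi},\qquad\frac{f^2}{p^2}=-32\int_0^{2\pi}\ln p_\theta\,\cos2\theta\,\frac{d\theta}{2\pi}.
\end{equation*}
So $|\bar S(g)|/32$ is at most the average of $|\bar S(\ln p_\theta)|$. By Jensen's inequality and Proposition \ref{prop:rigid}, $\E e^{|\bar S(g)|/32}\leq\exp(Cn^{d-1})$, which implies both bounds.
\end{proof}

\subsection{The error in the central limit theorem}

We now prove our first main result. We denote by $W_2$ the quadratic Wasserstein distance between laws on $\R$, and set $\sigma_n^2(f)=\E c(f^2)-(\E c(f))^2$, the variance of $f$ under $\nu_n$.

\begin{theorem}\label{thm:gauss}
Let $d,k\geq1$. There is $C=C(d,k)$ such that for every compact $K\subset\R^d$ contained in no algebraic hypersurface, every $f\in\Pol_k$ with $\|f\|_K\leq1$ and every $n\geq2k$,
\begin{equation*}
W_2\Big(c(f)-\E c(f),\ \mathcal N\big(0,\sigma_n^2(f)/N\big)\Big)\leq\frac Cn.
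\end{equation*}
In particular, $\Var c(f)\leq C/n^2$ if $d\geq2$.
\end{theorem}
\begin{proof}
Set $a_i=f(X_i)-S(f)/N$ and $v=\sum a_i^2=S(f^2)-S(f)^2/N$. Then $|a_i|\leq2$, $\sum a_i=0$ and
\begin{equation*}
N\big(c(f)-\E c(f)\big)=\bar S(f)+(N-\Gamma)\sum_iw_ia_i+\sum_i(e_i-1)a_i.
\end{equation*}
As $\Gamma$ is independent of $(w,X)$, the middle term has second moment $N\cdot\E v/(N(N+1))\leq4$.

For the last term we use \cite[Proposition 3.1]{ledoux2015}: if a centered variable $Y$ and a variable $\tau$ satisfy $\E[Y\phi(Y)]=\E[\tau\phi'(Y)]$ for all test functions $\phi$, then $W_2(Y,\mathcal N(0,1))^2\leq\E(\tau-1)^2$. Given $X$ with $v>0$, integration by parts shows that this holds for $Y=\sum(e_i-1)a_i/\sqrt v$ and $\tau=\sum e_ia_i^2/v$. The conditional law of the last term is thus within $(\sum a_i^4/v)^{1/2}\leq2$ of $\mathcal N(0,v)$. The same bound is trivial if $v=0$. Moreover, by Corollary \ref{cor:rigid},
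\begin{equation*}
\E\big(\sqrt v-\sqrt N\sigma_n(f)\big)^2\leq\E|v-N\sigma_n^2(f)|\leq\E|\bar S(f^2)|+2\,\E|\bar S(f)|\leq Cn^{d-1}.
\end{equation*}
Altogether,
\begin{equation}\label{eq:w2}
W_2\Big(c(f)-\E c(f),\ \mathcal N\big(0,\sigma_n^2(f)/N\big)\Big)\leq\frac{\sqrt{\Var S(f)}+Cn^{(d-1)/2}}N,
\end{equation}
and $\Var S(f)\leq Cn^{2d-2}$ by Corollary \ref{cor:rigid}.
\end{proof}

For a non-pluripolar $K$, we say that the central limit theorem holds for $f$ if
\begin{equation}\label{eq:clt}
\sqrt N\big(c(f)-\E c(f)\big)\underset{n\to\infty}{\longrightarrow}\mathcal N(0,\Var_{\mu_K}f)\quad\text{in law}.
\end{equation}

\begin{corollary}\label{cor:clt}
The convergence \eqref{eq:clt} holds for every polynomial $f$ if $K\subset\R$ has positive capacity. It holds for every affine $f$ if $K$ is a Euclidean ball of any dimension.
\end{corollary}
\begin{proof}
By Proposition \ref{prop:centroid}, $\sigma_n^2(f)\to\Var_{\mu_K}f$. The first claim then follows from Theorem \ref{thm:gauss}, since $\sqrt N/n\to0$ when $d=1$.

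For the second, we may take the unit ball and $f=x_1$. Identify $\Pol_n$ with the forms of degree $n$ in $(x_0,x)$. A hyperbolic rotation of the plane $(x_0,x_1)$ preserves $\{x_0\geq|x|\}$ and acts on these forms with determinant one. Its transpose preserves $\Cone_n$, so $\varphi_n\big((\cosh t+x_1\sinh t)^n\big)=\varphi_n(1)$. By \eqref{eq:tilt},
\begin{equation*}
\E\exp\big(-nS(\ln(\cosh t+x_1\sinh t))\big)=1.
\end{equation*}
The coefficient of $t^2$ gives $n\,\E S(x_1)^2=\E S(1-x_1^2)\leq N$. The right-hand side of \eqref{eq:w2} is therefore $o(N^{-1/2})$.
\end{proof}

\subsection{The Fisher-Rao metric}

The Fisher-Rao metric of the family \eqref{eq:family} is the Hessian of $\ln\varphi_n$, that is, $g^F_p(f,f)$ is the variance of $\lambda(f)$ under $P_{n,p}$. We compare it with the information carried by $N$ exponential variables at fixed nodes.

\begin{proposition}\label{prop:fisher}
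Let $n\geq2k$, $p,f\in\Pol_k$ and $p_t=p+tf$. Assume that $|f|\leq1$ and $1/2\leq p_t\leq2$ on $K$ for $0\leq t\leq1$, and set
\begin{equation*}
R(t)=g^F_{p_t}(f,f)-N\int(f/p_t)^2\,d\nu_n.
\end{equation*}
Then, with $C=C(d,k)$,
\begin{equation*}
-Cn^{d-1}\leq R(t)\leq Cn^{2d-2},\qquad\int_0^1|R(t)|\,dt\leq Cn^{d-1}.
\end{equation*}
\end{proposition}
\begin{proof}
Let $\E_t$ and $\Var_t$ refer to the law of the nodes weighted by $D_{p_t}$. Proposition \ref{prop:rigid} applied to $p_t^2$ gives $\E D_{p_t}^2\leq\exp(Cn^{d-1})$. By the Cauchy-Schwarz inequality, the tail bound of Corollary \ref{cor:rigid} holds under this law with $64$ in place of $32$. Hence $\E_t\bar S(g)^2\leq Cn^{2d-2}$ for $g=f/p_t$ and $g=(f/p_t)^2$. By \eqref{eq:tilt},
\begin{equation*}
g^F_{p_t}(f,f)=\E_tS(f^2/p_t^2)+\Var_tS(f/p_t),
\end{equation*}
which yields the pointwise bounds. Next, $R$ is the derivative of
\begin{equation*}
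\frac d{dt}\ln\varphi_n(p_t)+N\int\frac f{p_t}\,d\nu_n=-\E_t\bar S(f/p_t)=O(n^{d-1}).
\end{equation*}
So $\int_0^1R\leq Cn^{d-1}$, and the lower bound on $R$ gives the last claim.
\end{proof}

For non-pluripolar $K$, the normalized metric $g^F_{p_t}(f,f)/N$ thus converges to $\int(f/p_t)^2d\mu_K$ in $L^1$ along each such segment, in any dimension. We will see that the convergence can fail at the point $p=1$, which corresponds to the uniform distribution.

\section{Beta limit laws}\label{sec:beta}

\subsection{Statement of the result}

From now on $d\geq2$. Fix $k\geq2$, let $T_k$ be the Chebyshev polynomial of degree $k$, and set
\begin{equation*}
\pi(x)=(T_k(x_1),\dots,T_k(x_d)),\qquad\kappa=d\Big(\frac{d-1}{dk}\Big)^{d-1}.
\end{equation*}
The fiber $\pi^{-1}(0)$ is a grid of $k^d$ points. For $\xi$ in this fiber, $y\mapsto\xi(y)$ denotes the smooth inverse branch of $\pi$ on $(-1,1)^d$ with $\xi(0)=\xi$. Fix a nonempty set $\Sigma\subset\pi^{-1}(0)$, and let $(w_\xi)_{\xi\in\Sigma}$ be uniformly distributed on the simplex of probability vectors on $\Sigma$.

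\begin{theorem}\label{thm:beta}
There are a non-pluripolar compact set $K\subset[-1,1]^d$ and a sequence of degrees $n\to\infty$ along which, for every polynomial $f$,
\begin{equation*}
n\big(c(f)-\E c(f)\big)\longrightarrow\kappa\sum_{\xi\in\Sigma}\Big(w_\xi-\frac1{|\Sigma|}\Big)f(\xi)+G_f\quad\text{in law}.
\end{equation*}
Here $G_f=0$ if $d\geq3$. If $d=2$, $G_f$ has law $\mathcal N(0,2\Var_{\mu_K}f)$ and is independent of $w$.
\end{theorem}

\begin{corollary}\label{cor:fail}
Let $d\geq2$, let $\alpha,\beta$ be positive integers and let $Y$ have law $B(\alpha,\beta)$. There is a non-pluripolar compact set $K\subset\R^d$ such that, along a subsequence, $n(c(x_1)-\E c(x_1))$ converges in law to $Y-\E Y$, plus an independent centered Gaussian variable if $d=2$. No affine normalization of $c(x_1)$ converges to a nondegenerate Gaussian law.

Consequently, the order $1/n$ in Theorem \ref{thm:gauss} is optimal for every $d\geq2$, and \eqref{eq:clt} holds for all non-pluripolar compact sets $K\subset\R^d$ and all $f$ if and only if $d=1$.
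\end{corollary}
\begin{proof}
Take $k\geq\max(2,\alpha,\beta)$. Let $\Sigma$ consist of $\alpha$ points whose first coordinate is the largest zero of $T_k$ and $\beta$ points whose first coordinate is the smallest zero. The total weight of the first group has law $B(\alpha,\beta)$. A dilation of $K$ acts linearly on the moment spaces, so it preserves their uniform distributions, and we use it to normalize the scale of the limit. This limit is not Gaussian, by Cram\'er's decomposition theorem. The convergence of types theorem excludes any other normalization. The case $d=1$ is Corollary \ref{cor:clt}.
\end{proof}

For $p=1$, the quantity of Proposition \ref{prop:fisher} is $R(0)=N(N+1)\Var c(f)-N\sigma_n^2(f)$. By Fatou's lemma, the same sets show that the order $n^{2d-2}$ in that proposition is attained.

Here is the idea of the construction. We start from $N$ interpolation points, whose moment space is a simplex. We remove $r\asymp n^{d-1}$ of them and add a tiny cluster of $r$ points near each $\xi\in\Sigma$. We arrange that a polynomial bounded on the resulting set can vary inside the clusters only through a function of $\pi(x)$, hence in the same way in all of them. The clusters then span a product of two simplices. One of its factors distributes a mass $r/N\sim\kappa/n$ among the clusters, uniformly at random. The main difficulty is to do this with interpolation constants $e^{o(n)}$, which is what allows us to repeat the construction without losing all the capacity.

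We call a pair $(E,Z)$ \emph{admissible} if
\begin{itemize}
\item $E=E_1\times\dots\times E_d$, where each $E_l\subset[-1/2,0]$ is a finite union of nondegenerate compact intervals and contains $0$;
\item $Z\subset[-1,1]^d$ is finite, and every $z\in Z$ has a coordinate $l$ with $T_k(z_l)\in E_l$.
\end{itemize}
One step of the construction is the following.

\begin{proposition}\label{prop:step}
Let $(E,Z)$ be admissible. For every large $m$ there is an admissible pair $(E',F)$, with $E'\subset E$ and $F\supset Z$, such that the following holds with $n=km$ as $m\to\infty$.
\begin{itemize}
\item[(i)] The points of $F\setminus Z$ are within distance $o(1)$ of $\pi^{-1}(E)$.
\item[(ii)] The logarithmic capacities satisfy $\capa E_l'\to\capa E_l$ for every $l$.
\item[(iii)] $\|q\|_{\pi^{-1}(E')}\leq(1+N^{-3})\|q\|_F$ for all $q\in\Pol_n$.
\item[(iv)] There is $F_0\subset F$ with $|F_0|\sim N$ such that a uniform point $c$ of $M_n(F)$ can be written, on a suitable probability space, as
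\begin{equation}\label{eq:model}
\Gamma c(f)=\sum_{x\in F_0}e_xf(x)+\frac Nn\Big(\kappa\sum_{\xi\in\Sigma}w_\xi f(\xi)+\epsilon(f)\Big),\qquad f\in\Pol_n.
\end{equation}
Here the $e_x$ are independent standard exponential variables, independent of $w$, and $\Gamma/N\to1$ in probability. The supremum of $|\epsilon(f)|$ over the $f\in\Pol_n$ of $C^1$ norm at most one on $[-1,1]^d$ tends to zero in probability.
\end{itemize}
\end{proposition}

The next three subsections prove this proposition. In them, the constants $C$ may depend on $d,k,E,Z$ but not on $m$, and they may change from line to line. A quantity is \emph{negligible} if it is $O(m^{-A})$ for every $A$. We often use Markov's inequality: a polynomial $g$ of degree at most $j$ satisfies $\|g'\|_I\leq2j^2\|g\|_I/|I|$ on an interval $I$.

\subsection{An interpolation grid}

Call a finite sequence in a compact set $A\subset\R$ \emph{stable} if, for every $j$ up to its length, each polynomial of degree less than $j$ that is bounded by $1$ at the first $j$ terms is bounded by $m^C$ on $A$. A Leja sequence of $A$ is one in which each term maximizes over $A$ the product of the distances to the previous terms. Andrievskii and Nazarov \cite{andrievskii2022} proved that on a finite union of intervals, the Lebesgue constants of a Leja sequence grow at most polynomially. The first $m+1$ Leja points of $E_l$ are thus stable. By Markov's inequality, they remain so if each is moved within its interval of $E_l$ by at most $m^{-C}$, for $C$ large.

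We define nodes $t_{l,0},\dots,t_{l,m}\in E_l$. The first $s$ of them, where $s$ does not depend on $m$ or $l$, are fixed distinct points. They include $t_{l,0}=0$ and all the numbers $T_k(z_l)$, $z\in Z$, that lie in $E_l$. The following ones are perturbed Leja points, kept at distance at least $m^{-C}$ from the first $s$ nodes. Division by $\prod_{i<s}(y-t_{l,i})$ shows that the whole sequence is stable. \emph{Each node $t_{l,i}$ with $i\geq s$ is still free to vary in an interval of length $m^{-C}$}, and all our bounds are uniform in this choice.

Let $x_{l,ki},\dots,x_{l,ki+k-1}$ be the $k$ solutions of $T_k(x)=t_{l,i}$. They are separated from each other by a constant depending only on $k$. The sequence $x_{l,0},\dots,x_{l,n}$ is stable in $T_k^{-1}(E_l)$. Indeed, a polynomial of degree less than $ki+j$, with $0\leq j<k$, can be written
\begin{equation*}
\sum_{\gamma<k}x^\gamma g_\gamma(T_k(x))+\ell(T_k(x))\,h(x),\qquad\deg g_\gamma<i,\quad\deg h<j,
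\end{equation*}
where $\ell$ is the Lagrange polynomial of $t_{l,i}$ among $t_{l,0},\dots,t_{l,i}$. Its values at the first $ki$ terms bound each $g_\gamma$ at $t_{l,0},\dots,t_{l,i-1}$, hence on $E_l$. Its next $j$ values then bound $h$.

For $\beta\in\mathbb N^d$, set $\xx_\beta=(x_{1,\beta_1},\dots,x_{d,\beta_d})$. Let $I_{l,j}$ be interpolation in the $l$-th variable at $x_{l,0},\dots,x_{l,j}$, with $I_{l,-1}=0$. Every $q\in\Pol_n$ satisfies
\begin{equation*}
q=\sum_{|\beta|\leq n}\ \bigotimes_{l=1}^d(I_{l,\beta_l}-I_{l,\beta_l-1})\,q,
\end{equation*}
as one checks on monomials. As in \cite{chkifa2014}, it follows that
\begin{equation}\label{eq:grid}
\|q\|_{\pi^{-1}(E)}\leq m^C\max_{|\beta|\leq n}|q(\xx_\beta)|,\qquad q\in\Pol_n.
\end{equation}
In particular, interpolation by $\Pol_n$ at these $N$ points is uniquely solvable.

\subsection{The clusters}

We use the scales
\begin{equation*}
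\rho=\frac{(\ln m)^4}{m^2},\qquad\eta=e^{-(\ln m)^3},\qquad\Theta=\exp\big(m^{1-1/(2d)}\big),
\end{equation*}
and the cube $\Omega=y^*+[0,\eta]^d$, where $y^*=(\rho,-2\eta,\dots,-2\eta)$. Set $a=\lfloor m/d\rfloor+1$ and
\begin{equation*}
\mathcal A=\{\alpha\in\mathbb N^d:\ |\alpha|=m,\ \alpha_1\geq a,\ \alpha_l\geq s\text{ for all }l\}.
\end{equation*}
Its cardinality $D$ is equivalent to $(m-m/d)^{d-1}/(d-1)!$, that is, to $\kappa N/n$. For $\alpha\in\mathcal A$, define
\begin{equation*}
u_\alpha(y)=\prod_{l=1}^d\prod_{i<\alpha_l}\frac{y_l-t_{l,i}}{y_l^*-t_{l,i}}.
\end{equation*}
On $\Omega$, the factors with $i=0$ and $l\geq2$ lie in $[1/2,1]$, and all the others differ from $1$ by a negligible amount. So $|u_\alpha|\leq2$ on $\Omega$. We also have
\begin{equation}\label{eq:ubound}
\|u_\alpha\|_E\leq m^C\eta^{-d}.
\end{equation}
To see this, note that the Lagrange polynomials $\ell_i$ of $t_{l,0},\dots,t_{l,\alpha_l-1}$ sum to one, so $|\ell_i(y_l^*)|\geq1/m$ for some $i$. For this $i$, the $l$-th product in $u_\alpha$ equals $(y_l-t_{l,i})\ell_i(y_l)/\big((y_l^*-t_{l,i})\ell_i(y_l^*)\big)$, and $|y_l^*-t_{l,i}|\geq\eta$.

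The next proposition says that almost all the $u_\alpha$ can be told apart on the tiny cube $\Omega$ at a subexponential cost.

\begin{proposition}\label{prop:cluster}
The free nodes can be chosen so that there are sets $\mathcal A_0\subset\mathcal A$ and $Y\subset\Omega$, of the same cardinality $r\sim D$, for which $U=\operatorname{span}\{u_\alpha,\ \alpha\in\mathcal A_0\}$ restricts bijectively onto $\R^Y$ and
\begin{equation}\label{eq:cluster}
\|u\|_E\leq\Theta^2\|u\|_Y,\qquad u\in U.
\end{equation}
\end{proposition}
\begin{proof}
Put $h=y-y^*$ and $\tau_{l,i}=1/(y_l^*-t_{l,i})$. Then $u_\alpha=u_*v_\alpha$, where the common factor $u_*$ is at least $2^{-d}$ on $\Omega$ and
\begin{equation*}
v_\alpha=\prod_{l=1}^d\ \prod_{s\leq i<\alpha_l}(1+\tau_{l,i}h_l).
\end{equation*}

We first treat the $\tau_{l,i}$ as complex variables and show that Taylor coefficients of low order can separate the $v_\alpha$. Let $b=\lfloor m^{1/d}\rfloor+1$, and set $J_d=b^{d-1}$ and $J_l=b^{d-1}+b^{l-1}$ for $l<d$. The map $\alpha\mapsto(\alpha_l\bmod J_l)_l$ is injective on $\mathcal A$. Indeed, two indices with the same image differ by $(j_lJ_l)_l$, where $\sum j_lJ_l=0$ and $|j_l|\leq m/b^{d-1}<b$. Reducing modulo $b,b^2,\dots,b^{d-1}$ gives in turn $j_1=\dots=j_{d-1}=0$, and then $j_d=0$.

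Take $\tau_{l,s+i}=-\zeta_l^{\,i}$, with $\zeta_l$ a primitive $J_l$-th root of unity. A product of $J_l$ consecutive factors is then $1-h_l^{J_l}$. Modulo $h_l^{J_l}$, the partial products are thus periodic with period $J_l$, and the first $J_l$ of them have degrees $0,\dots,J_l-1$. So, modulo the ideal $(h_1^{J_1},\dots,h_d^{J_d})$, the $v_\alpha$ are distinct elements of a basis. Set $J=\sum J_l=O(m^{1-1/d})$. There are therefore multi-indices $\gamma_1,\dots,\gamma_D$ with $|\gamma_j|\leq J$ such that
\begin{equation*}
\Phi(\tau)=\det\big(\text{coefficient of }h^{\gamma_j}\text{ in }v_\alpha\big)_{\alpha,j}
\end{equation*}
is a nonzero polynomial. It has integer coefficients and degree at most $DJ$.

We return to real nodes. Each $\tau_{l,i}$ with $i\geq s$ may be chosen in an interval of length at least $m^{-C}$. There is an integer $Q\leq m^C$ such that each of these intervals contains more than $DJ$ points of $Q^{-1}\mathbb Z$. As $\Phi$ cannot vanish on the whole product of these sets, we can choose the nodes with $\tau_{l,i}\in Q^{-1}\mathbb Z$ and $\Phi(\tau)\neq0$. Then $|\Phi(\tau)|\geq Q^{-DJ}$.

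Now $\Phi(\tau)$ is a Taylor coefficient, of order at most $DJ$, of the polynomial $\det(v_\alpha(y^{(j)}))_{\alpha,j}$ at a corner of $\Omega^D$. By Markov's inequality, this polynomial reaches at least $(\eta/(2m^2Q))^{DJ}$ in absolute value on $\Omega^D$. Hence there are $y^{(1)},\dots,y^{(D)}\in\Omega$ with
\begin{equation*}
\big|\det(u_\alpha(y^{(j)}))_{\alpha,j}\big|\geq\exp\big(-2DJ(\ln m)^3\big).
\end{equation*}
Among the square submatrices of this matrix, choose one that maximizes $\Theta^r|\det|$, where $r$ is its size. Let $\mathcal A_0$ and $Y$ index its rows and columns. The entries are bounded by $2$, so comparison with the full matrix gives
\begin{equation*}
(D-r)\ln\Theta\leq D\ln(2D)+2DJ(\ln m)^3=o(D\ln\Theta).
\end{equation*}
Thus $r\sim D$. Comparison with the submatrices of size $r-1$ and Cramer's rule show that the entries of the inverse of the chosen submatrix are bounded by $\Theta$. With \eqref{eq:ubound}, this gives $\|u\|_E\leq D^2\Theta\,m^C\eta^{-d}\|u\|_Y$, which implies \eqref{eq:cluster} for large $m$.
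\end{proof}

We can now define $F=F_0\cup F_1$, where
\begin{align*}
F_0&=Z\cup\{\xx_\beta:\ |\beta|\leq n,\ \beta\notin k\mathcal A_0\}\cup\{\xx_\beta:\ \beta_l<ka\text{ for all }l\},\\
F_1&=\{\xi(y):\ \xi\in\Sigma,\ y\in Y\}.
\end{align*}
These two sets are disjoint for large $m$, and (i) is clear. Since $n<dka\leq n+dk$, the last set in $F_0$ has only $O(1)$ points with $|\beta|>n$. Hence
\begin{equation}\label{eq:count}
|F_0|=N-r+O(1).
\end{equation}
The polynomial $u_\alpha\circ\pi\in\Pol_n$ is nonzero at $\xx_\beta$ exactly when $\beta\geq k\alpha$ coordinatewise. It is thus a nonzero multiple of the Lagrange polynomial of $\xx_{k\alpha}$ in the grid $\{|\beta|\leq n\}$. It vanishes on $Z$ because all $\alpha_l\geq s$, and on the last set in $F_0$ because $\alpha_1\geq a$. So $u\circ\pi=0$ on $F_0$ for all $u\in U$. By \eqref{eq:grid}, every $q\in\Pol_n$ splits as
\begin{equation}\label{eq:split}
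q=\tilde q+u\circ\pi,\qquad u\in U,\qquad\|\tilde q\|_{\pi^{-1}(E)}\leq m^C\|q\|_F,
\end{equation}
where $\tilde q\in\Pol_n$ vanishes at the removed grid points and agrees with $q$ at the others.

Each cluster $\xi(\Omega)$ has diameter $O(\eta)$ and lies within $O(\rho)$ of $\xi$, which is a corner of a fixed box contained in $\pi^{-1}(E)$. We apply Chebyshev's bound on the growth of a polynomial outside an interval in each variable, and then Markov's inequality. As $n\sqrt\rho=k(\ln m)^2$, we get for all $g\in\Pol_n$
\begin{equation}\label{eq:growth}
\|g\|_{\xi(\Omega)}\leq e^{C(\ln m)^2}\|g\|_{\pi^{-1}(E)},\qquad\operatorname{osc}_{\xi(\Omega)}g\leq\eta\,e^{C(\ln m)^2}\|g\|_{\pi^{-1}(E)}.
\end{equation}
The factor $\eta\,e^{C(\ln m)^2}$ is negligible. Applying the first bound to $\tilde q$ and using \eqref{eq:cluster}, we see that in \eqref{eq:split}
\begin{equation}\label{eq:usize}
\|u\|_E\leq\Theta^3\|q\|_F.
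\end{equation}

\subsection{A product of simplices}

\begin{proof}[Proof of Proposition \ref{prop:step}]
Set $\delta=\Theta^{-4}$. Let $E_1'$ be the set of points of $E_1$ within distance $\delta$ of $\{t_{1,i},\ i<a\}$. For $l\geq2$, let $E_l'$ be the set of points of $E_l$ within distance $2\eta$ of $\{t_{l,i},\ i<a\}$. The pair $(E',F)$ is admissible. Indeed, the condition on the points of $Z$ is ensured by the first $s$ nodes. A grid point of $F_0$ has some $\beta_l<ka$, because $n<dka$. The second coordinate of a point of $Y$ lies in $[-2\eta,-\eta]\subset E_2'$.

\emph{Proof of (ii).} Consider the $a'=a-s$ nodes $t_{l,i}$ with $s\leq i<a$. Their Lebesgue constant on $E_l$ is at most $m^C$. So they are $m^{-C}$-separated, by Markov's inequality, and their Vandermonde determinant is at least $m^{-Ca'}$ times the largest one on $E_l$, in absolute value. The latter is at least $(\capa E_l)^{a'(a'-1)/2}$ \cite{ransford1995}. Spread a mass $1/a'$ uniformly on an interval of length $\delta$ in $E_l'$ containing each of these nodes. The logarithmic energy of this measure is at most
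\begin{equation*}
-\ln\capa E_l+O\big(\ln(1/\delta)/a'\big)+o(1)=-\ln\capa E_l+o(1).
\end{equation*}
Since $E_l'\subset E_l$, this proves (ii).

\emph{Proof of (iii).} Let $x\in\pi^{-1}(E')$. It is within $O(\eta)$ of a point $\xx_\beta\in F_0$ with all $\beta_l<ka$, in the same connected component of $\pi^{-1}(E)$. In \eqref{eq:split} we have $\tilde q(\xx_\beta)=q(\xx_\beta)$, and $|\tilde q(x)-\tilde q(\xx_\beta)|\leq m^C\eta\|q\|_F$ by Markov's inequality. The polynomial $u$ vanishes on the hyperplanes $y_1=t_{1,i}$, $i<a$, and $\pi(x)$ is within $\delta$ of one of them. By \eqref{eq:usize}, $|u(\pi(x))|\leq Cm^2\delta\,\Theta^3\|q\|_F$. Both errors are negligible multiples of $\|q\|_F$.

\emph{Proof of (iv).} Below, $\varepsilon$ denotes negligible quantities. Identify $F_1$ with $\Sigma\times Y$, and let $H\subset\R^{F_1}$ be the space of functions $h(\xi,y)=h'(\xi)+h''(y)$. It has dimension $r+|\Sigma|-1$. Fix $(\xi_0,y_0)\in F_1$. The formula
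\begin{equation*}
(\Pi g)(\xi,y)=g(\xi,y_0)+g(\xi_0,y)-g(\xi_0,y_0)
\end{equation*}
defines a projection of $\R^{F_1}$ onto $H$, of norm at most $3$, which we also apply to polynomials. In \eqref{eq:split}, the restriction of $u\circ\pi$ to $F_1$ depends only on $y$. By \eqref{eq:growth}, that of $\tilde q$ depends only on $\xi$ up to $\varepsilon\|q\|_F$. Hence
\begin{equation}\label{eq:nearH}
\|q-\Pi q\|_{F_1}\leq\varepsilon\|q\|_F,\qquad q\in\Pol_n.
\end{equation}

Conversely, every element of $H$ is almost the restriction of a polynomial that is small on $F_0$. For $\xi\in\Sigma$, set
\begin{equation*}
\chi_\xi(x)=\frac{T_{\lfloor m/2\rfloor}(1+4T_k(x_1))}{T_{\lfloor m/2\rfloor}(1+4\rho)}\ \prod_z\frac{|x-z|^2}{|\xi(y^*)-z|^2}\in\Pol_n,
\end{equation*}
where $z$ runs over $Z$ and over the points $\xi'(y^*)$ with $\xi'\in\Sigma\setminus\{\xi\}$. The first denominator is at least $e^{(\ln m)^2/C}$, and the product is at most $m^C$ on $[-1,1]^d$. So $\chi_\xi$ is negligible on $\pi^{-1}(E)$. It vanishes on $Z$. By \eqref{eq:growth}, it is within $\varepsilon$ of $1$ on $\xi(\Omega)$ and within $\varepsilon$ of $0$ on the other clusters.

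Write $h\in H$ as $h'+h''$ with $h'(\xi_0)=0$, let $u\in U$ be equal to $h''$ on $Y$, and put $\iota h=\sum_\xi h'(\xi)\chi_\xi+u\circ\pi$. The linear map $\iota:H\to\Pol_n$ satisfies
\begin{equation}\label{eq:iota}
\|\iota h\|_{F_0}+\|\iota h-h\|_{F_1}\leq\varepsilon\|h\|_{F_1},\qquad\iota1=0\text{ on }F_0,\qquad\iota1=1\text{ on }F_1.
\end{equation}
Replacing $\iota$ by $\iota(\Pi\iota)^{-1}$ preserves \eqref{eq:iota}, so we may assume that $\Pi\iota$ is the identity of $H$.

Define $\Psi:\Pol_n\to\R^F$ by $\Psi q=q-\iota\Pi q$ on $F_0$ and $\Psi q=\Pi q$ on $F_1$. By \eqref{eq:nearH} and \eqref{eq:iota},
\begin{equation}\label{eq:psi}
\Psi1=1,\qquad\|\Psi q-q\|_F\leq\varepsilon\|q\|_F.
\end{equation}
As $\|\cdot\|_F$ is a norm by (iii), $\Psi$ is injective. It sends $\iota h$ to $(0,h)$, and it sends $\ker\Pi$ to a subspace $H_0$ of $\R^{F_0}$. Its image is therefore $H_0\oplus H$. The space $H_0$ contains the constants, and by \eqref{eq:count} its dimension is $N-r-|\Sigma|+1=|F_0|-O(1)$.

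Let $M'$ be the convex hull of the linear forms $q\mapsto(\Psi q)(x)$, $x\in F$. By \eqref{eq:psi} and Proposition \ref{prop:tv}, a uniform point $c'$ of $M'$ can be coupled with $c$ so that $c=c'$ with probability tending to one. The cone over $M'$ is the product of the cones generated by the evaluations in $H_0^*$ and in $H^*$. So if $\Gamma$ is an independent gamma variable of shape $N$, then $\Gamma c'$ has two independent components $\lambda_0$ and $\lambda_1$, each with density proportional to $e^{-\lambda(1)}$ on its cone.

Triangulating as in Proposition \ref{prop:nodes}, we can write $\lambda_0=\sum_{x\in X}e_x\delta_x$, where $X$ is a random subset of $F_0$ of cardinality $\dim H_0$, independent of $(e_x)_{x\in F_0}$. Only $O(1)$ points of $F_0$ are missing from $X$. By \eqref{eq:psi}, the contribution of $\lambda_0$ to $\Gamma c'(f)$ is $\sum_{x\in F_0}e_xf(x)$, up to a term that is bounded in probability.

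The convex hull of the evaluations in $H^*$ consists of the forms
\begin{equation*}
h'+h''\longmapsto\sum_{\xi\in\Sigma}w_\xi h'(\xi)+\sum_{y\in Y}w_y'h''(y),
\end{equation*}
where $w$ and $w'$ are probability vectors. It is affinely isomorphic to the product of the two simplices. Thus $\lambda_1$ is such a form, with $w$ and $w'$ independent and uniform, multiplied by a gamma variable of shape $r+|\Sigma|-1\sim\kappa N/n$. Since $(\Pi f)(\xi,y)=f(\xi)+O(\rho)$, the contribution of $\lambda_1$ is $(N/n)\big(\kappa\sum w_\xi f(\xi)+o(1)\big)$ in probability. All these errors are uniform over the $f$ of $C^1$ norm at most one. As $N/n\to\infty$, we obtain \eqref{eq:model}.
\end{proof}

\subsection{Construction of the compact set}

\begin{proof}[Proof of Theorem \ref{thm:beta}]
Start from $E^0=[-1/2,0]^d$, $Z^0=\emptyset$ and $\theta_0=1$. Given $(E^{j-1},Z^{j-1})$ and $\theta_{j-1}$, apply Proposition \ref{prop:step} with a degree $n_j=km_j\geq j$, and call the resulting pair $(E^j,Z^j)$. We take $m_j$ so large that
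\begin{itemize}
\item $Z^j\setminus Z^{j-1}$ is within distance $\theta_{j-1}$ of $\pi^{-1}(E^{j-1})$;
\item $\capa E_l^j\geq(1-2^{-j})\capa E_l^{j-1}$ for every $l$;
\item the errors in (iv) are at most $1/j$ with probability at least $1-1/j$.
\end{itemize}
By (iii) and compactness, there is $\theta_j\in(0,\theta_{j-1}/2)$ such that
\begin{equation}\label{eq:nbhd}
|q(x)|\leq(1+2N_{n_j}^{-3})\|q\|_{Z^j}\quad\text{if }q\in\Pol_{n_j}\text{ and }\operatorname{dist}(x,\pi^{-1}(E^j))\leq\theta_j.
\end{equation}
Set
\begin{equation*}
K=\pi^{-1}\Big(\bigcap_jE^j\Big)\cup\bigcup_jZ^j.
\end{equation*}
The accumulation points of $\bigcup Z^j$ lie in the first set, so $K$ is compact. Capacity is continuous along decreasing sequences of compact sets, and polynomial preimages of non-polar sets are non-polar \cite{ransford1995}. So $K$ contains a product of $d$ non-polar sets, and it is non-pluripolar.

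For each $j$, the set $K$ contains $Z^j$, and its other points are within $\theta_j$ of $\pi^{-1}(E^j)$. By \eqref{eq:nbhd} and Proposition \ref{prop:tv}, the representation \eqref{eq:model} holds along the sequence $n=n_j$ for the uniform point $c$ of $M_n(K)$.

Fix a polynomial $f$, and let $\bar f$ be its average over the set $F_0$ of step $j$. Applying \eqref{eq:model} to $f-\bar f$ gives
\begin{equation*}
\frac\Gamma N\,n\big(c(f)-\bar f\big)=\frac n{\sqrt N}\cdot\frac1{\sqrt N}\sum_{x\in F_0}(e_x-1)(f(x)-\bar f)+\kappa\Big(\sum_{\xi\in\Sigma}w_\xi f(\xi)-\bar f\Big)+o(1)
\end{equation*}
in probability. The factor $n/\sqrt N$ tends to $\sqrt2$ if $d=2$ and to $0$ if $d\geq3$. In particular $c(f)-\bar f\to0$ in probability, so $\bar f\to\int f\,d\mu_K$ by Proposition \ref{prop:centroid}. The same is true for $f^2$. By Lindeberg's theorem, the normalized sum over $F_0$ converges to $\mathcal N(0,\Var_{\mu_K}f)$, and it is independent of $w$. Hence
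\begin{equation*}
n\big(c(f)-\bar f\big)\longrightarrow\kappa\Big(\sum_{\xi\in\Sigma}w_\xi f(\xi)-\int f\,d\mu_K\Big)+G_f\quad\text{in law}.
\end{equation*}
By Theorem \ref{thm:gauss}, the variables on the left have bounded variance. Being tight, they are bounded in $L^2$, so their expectations converge to that of the limit. Subtracting the expectations gives the result.
\end{proof}

\section{Conclusion and future work}

The uniform distribution on a moment space is a mixture of Dirichlet distributions. The weights produce Gaussian fluctuations of order at most $n^{-d/2}$, and the nodes produce fluctuations of order at most $1/n$. For subsets of the line of positive capacity the first effect dominates, which explains the central limit theorem without canonical moments. In every higher dimension, there are non-pluripolar sets on which the second effect reaches its bound along a subsequence and has a beta limit.

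These sets are far from smooth. It remains open whether \eqref{eq:clt} holds for all polynomials when $K$ is a convex body. By \eqref{eq:w2}, it would be enough to prove that $\Var S(f)=o(N)$, which amounts to the convergence of the normalized Fisher-Rao metric at the single point $p=1$. It would also be interesting to describe all the limit laws that can occur on general compact sets.

\end{document}
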